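\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title[Risk-sensitive discounted control: a short proof]{A short proof of the Golui--Pal theorem on risk-sensitive discounted continuous-time Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of a theorem of Golui and Pal on risk-sensitive discounted control of jump processes with a Borel state space and unbounded rates. We assume continuity and compactness in the action, and one Lyapunov function $V_0$ that dominates the jump rates. The cost rate lies between $0$ and $\rho_1\log V_0+L_0$, where $\rho_1$ is less than the discount rate. Then the value function is the only solution of the Hamilton--Jacobi--Bellman (HJB) equation that is locally absolutely continuous in the risk parameter and obeys a natural growth bound, and there is an optimal deterministic Markov control. The proof rests on one explicit supersolution. It uses no truncated models and no second Lyapunov function.
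\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper concerns continuous-time Markov decision processes (CTMDPs) on a Borel state space in which the controller minimizes the expected exponential of the discounted cost. The HJB equation of this problem is a differential equation in the risk parameter $\theta$, and it degenerates at $\theta=0$. For bounded rates and Markov controls it was solved in \cite{GS} on a finite state space and in \cite{PP} on a general one. For unbounded rates on a countable state space see \cite{GL}, and see \cite{GLZ} for the corresponding finite horizon problem.

In \cite{GP}, Golui and Pal allowed a Borel state space, unbounded rates and history-dependent controls together. Under two Lyapunov conditions and a continuity-compactness condition, their Theorem 5.1 identifies the value function as the unique solution of the HJB equation in a weighted class and provides an optimal Markov control. They truncate the rates at a level $n$, restrict the parameter to $\theta\geq\delta$, and apply Banach's fixed point theorem. They then let $\delta\to0$ and $n\to\infty$. Each limit needs a stochastic representation, an equicontinuity estimate, a monotonicity argument and a passage to the limit in the sense of distributions. Their verification uses the Feynman--Kac formula of \cite{GLZ}, which calls for the second Lyapunov function.

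Another route is that of Guo and Zhang \cite{GZ}. For a compact action set independent of the state, they reduce the problem to a discrete-time model whose actions are relaxed controls with the Young topology. This gives an optimal control without any Lyapunov function. It characterizes the value function as the minimal solution, so uniqueness and the weighted bound on the derivative would remain to be proved.

Here we prove the whole theorem of \cite{GP} directly, under a subset of its hypotheses (Assumptions \ref{A1} and \ref{A2}). Solutions are understood to be locally absolutely continuous in $\theta$; Remark \ref{rem:ac} shows that uniqueness is false otherwise. The proof starts from the observation that, for suitable constants $b$ and $p>1$, the function
\[
W(\theta,x)=\bigl(bV_0(x)\bigr)^{\theta/p}
\]
is a supersolution on $[0,p]$, an interval longer than the interval $[0,1]$ on which the problem is posed. We use this three times.
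\begin{itemize}
\item An iteration started at $W$ decreases to a solution. Decreasing limits commute with infima, so the limit needs no compactness argument.
\item The identity $W(\theta,x)^p=W(p\theta,x)$ gives an $L^p$ bound, which reduces verification and uniqueness to uniform integrability.
\item The bound at $\theta=p$ and convexity in $\theta$ control the derivative on all of $[0,1]$.
\end{itemize}
Beyond textbook measure theory and probability, we quote only the construction of the controlled process and a measurable selection theorem.

Several ingredients are borrowed. Monotone iteration from a Lyapunov bound, with a state-dependent uniformization rate, is a known device in risk-neutral problems. See \cite{PZ} for discounted CTMDPs, and see \cite[Lemma 3.2]{GZh}, which recalls a version for finite horizon games close to our \eqref{eq:Gamma}. Stopping at the exit times of sublevel sets of a Lyapunov function is classical \cite{MT}. Lemma \ref{lem:dynkin} is a stopped form of the computation in \cite[Theorem 3.1]{GLZ}. The function $W$ is suggested by the upper bound in \cite[Proposition 2.1]{GP}, and the concavity step in Lemma \ref{lem:super} is an infinitesimal form of Jensen's inequality as used there.

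Section 2 contains the model, the supersolution and the estimates that follow from it. Section 3 shows that every solution of the HJB equation is the value function, and Section 4 constructs a solution. The main theorem is stated and deduced in Section 5. In Section 6 we remove the smallness conditions from the Gaussian example of \cite{GP}.

\section{The control problem}

The model consists of the following data.
\begin{itemize}
\item Borel spaces $S$ of states and $A$ of actions.
\item Nonempty sets $A(x)\subset A$ of admissible actions, such that $K:=\{(x,a):x\in S,\ a\in A(x)\}$ is Borel.
\item A Borel cost rate $c:K\to[0,\infty)$ and a discount rate $\alpha>0$.
\item A finite signed kernel $q(dy|x,a)$ on $S$ given $K$, which is nonnegative on $S\setminus\{x\}$ and satisfies $q(S|x,a)=0$. We put $q_x(a):=q(S\setminus\{x\}|x,a)$.
\end{itemize}
For every integrable function $g$ we thus have
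\begin{equation}\label{eq:q}
\int_S g(y)\,q(dy|x,a)=\int_{S\setminus\{x\}}[g(y)-g(x)]\,q(dy|x,a).
\end{equation}

Let $\Omega$ be the canonical space of sequences $(T_k,X_k)_{k\geq0}$ of jump times and states. Here $T_0=0$, and $T_k<T_{k+1}$ and $X_k\in S$ as long as $T_k<\infty$. If $T_k=\infty$, then $X_k$ is an extra point $\Delta\notin S$. Put $T_\infty:=\lim_kT_k$. The state process is $\xi_t:=X_k$ for $T_k\leq t<T_{k+1}$, and $\xi_t:=\Delta$ for $t\geq T_\infty$. Let $\mathscr P$ be the predictable $\sigma$-algebra of the filtration generated by $(T_k,X_k)$.

\begin{definition}
A \emph{control} is a $\mathscr P$-measurable probability kernel $\pi(da|\omega,t)$ that is concentrated on $A(\xi_{t-})$ for $t<T_\infty$, where $\xi_{0-}:=\xi_0$. We write $\Pi$ for the set of controls. A control is \emph{deterministic Markov} if it is the Dirac measure at a Borel function of $(t,\xi_{t-})$.
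\end{definition}

For $x\in S$ and $\pi\in\Pi$, the law $P^\pi_x$ of the controlled process is the unique probability on $\Omega$ under which $X_0=x$ and
\begin{equation}\label{eq:law}
\begin{split}
&E^\pi_x\sum_{k\geq1}I_{\{T_k<\infty\}}h(T_k,X_k)\\
&\qquad=E^\pi_x\int_0^{T_\infty}\!\!\int_A\int_{S\setminus\{\xi_t\}}h(t,y)\,q(dy|\xi_t,a)\,\pi(da|\omega,t)\,dt
\end{split}
\end{equation}
for every nonnegative $\mathscr P\otimes\mathcal B(S)$-measurable $h$; see \cite{J} or \cite[Chapter 4]{KR}. In time integrals we write $\xi_t$ for $\xi_{t-}$, since they differ at only countably many times. By linearity, \eqref{eq:law} also holds for a signed $h$ if its right side is finite for $|h|$.

For $t\in[0,\infty]$ and $\theta\geq0$ define
\begin{gather*}
R_t:=\int_0^{t\wedge T_\infty}e^{-\alpha s}\int_Ac(\xi_s,a)\,\pi(da|\omega,s)\,ds,\\
\tilde J_\alpha(\theta,x,\pi):=E^\pi_x\bigl[e^{\theta R_\infty}\bigr],\qquad
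\tilde J^*_\alpha(\theta,x):=\inf_{\pi\in\Pi}\tilde J_\alpha(\theta,x,\pi).
\end{gather*}
The risk-sensitive discounted criterion with parameter $\theta\in(0,1]$ is
\begin{equation}\label{eq:crit}
\mathscr J_\alpha(\theta,x,\pi):=\frac1\theta\log\tilde J_\alpha(\theta,x,\pi).
\end{equation}
A control is \emph{optimal} for $\theta$ if it minimizes \eqref{eq:crit} over $\Pi$ for every $x$. Equivalently, it attains $\tilde J^*_\alpha(\theta,x)$ for every $x$.

\begin{assumption}\label{A1}
There are a Borel function $V_0:S\to[1,\infty)$ and constants $\rho_0>0$, $M_0>0$, $L_0\geq0$ and $0<\rho_1<\alpha$ such that, for all $(x,a)\in K$,
\begin{enumerate}
\item[(i)] $\int_SV_0(y)\,q(dy|x,a)\leq\rho_0V_0(x)$;
\item[(ii)] $q_x(a)\leq M_0V_0(x)$;
\item[(iii)] $c(x,a)\leq\rho_1\log V_0(x)+L_0$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii), with \eqref{eq:q}, give
\begin{equation}\label{eq:abs}
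\int_{S\setminus\{x\}}[V_0(y)+V_0(x)]\,q(dy|x,a)\leq\rho_0V_0(x)+2M_0V_0(x)^2.
\end{equation}
Throughout the paper we write $\theta(t):=\theta e^{-\alpha t}$ and
\[
\cL^au(\theta,x):=\int_Su(\theta,y)\,q(dy|x,a)+\theta c(x,a)u(\theta,x).
\]
We also set
\[
p:=\frac{\alpha}{\rho_1}>1,\qquad b:=\exp\Bigl(\frac{L_0}{\rho_1}+\frac{\rho_0}{\alpha}\Bigr),\qquad W(\theta,x):=\bigl(bV_0(x)\bigr)^{\theta/p}.
\]
Note that $1\leq W(\theta,x)\leq bV_0(x)$ for $0\leq\theta\leq p$.

\begin{lemma}\label{lem:super}
Under Assumption \ref{A1}, for all $\theta\in[0,p]$ and $(x,a)\in K$,
\[
\cL^aW(\theta,x)\leq\alpha\theta\,\frac{\partial W}{\partial\theta}(\theta,x).
\]
\end{lemma}

\begin{proof}
Put $r:=\theta/p\in[0,1]$. By concavity, $z^r-1\leq r(z-1)$ for $z>0$. Taking $z=V_0(y)/V_0(x)$ gives
\[
W(\theta,y)-W(\theta,x)\leq r\,\frac{W(\theta,x)}{V_0(x)}\,[V_0(y)-V_0(x)].
\]
By \eqref{eq:q} and (i), it follows that $\int_SW(\theta,y)\,q(dy|x,a)\leq r\rho_0W(\theta,x)$. Hence, by (iii),
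\[
\cL^aW\leq\theta\Bigl(\frac{\rho_0\rho_1}{\alpha}+\rho_1\log V_0+L_0\Bigr)W
=\theta\rho_1\log(bV_0)\,W=\alpha\theta\,\frac{\partial W}{\partial\theta}.\qedhere
\]
\end{proof}

One sequence of stopping times serves for the whole paper. For $n\geq1$ let
\begin{gather*}
S_n:=\{x\in S:V_0(x)\leq e^{2\rho_0n}\},\\
\eta_n:=\inf\{t\geq0:\xi_t\notin S_n\},\qquad\tau_n:=n\wedge\eta_n.
\end{gather*}
Since $\Delta\notin S_n$, we have $\eta_n\leq T_\infty$. On $S_n$ the jump rates, the cost rate and the right side of \eqref{eq:abs} are all bounded.

\begin{lemma}\label{lem:dynkin}
Let Assumption \ref{A1} hold, and fix $x\in S$, $\pi\in\Pi$, $\theta\geq0$ and $n\geq1$. Then $\tau_n<T_\infty$ almost surely. Let $v$ and $\dot v$ be Borel functions on $[0,\infty)\times S$ such that $v(t,z)=v(0,z)+\int_0^t\dot v(s,z)\,ds$, $v/V_0$ is bounded, and $\dot v$ is bounded on $[0,n]\times S_n$. Then
\begin{equation}\label{eq:dynkin}
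\begin{split}
&E^\pi_x\bigl[e^{\theta R_{\tau_n}}v(\tau_n,\xi_{\tau_n})\bigr]-v(0,x)\\
&\qquad=E^\pi_x\int_0^{\tau_n}e^{\theta R_t}\int_A\cD v(t,\xi_t,a)\,\pi(da|\omega,t)\,dt,
\end{split}
\end{equation}
where
\[
\cD v(t,z,a):=\dot v(t,z)+\int_Sv(t,y)\,q(dy|z,a)+\theta(t)c(z,a)v(t,z).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:law} with $h=I_{\{t\leq\tau_n\}}$, the mean number of jumps in $(0,\tau_n]$ is at most $nM_0e^{2\rho_0n}$. So this number is almost surely finite, which means that $\tau_n<T_\infty$.

Between jumps, $e^{\theta R_t}v(t,\xi_t)$ is absolutely continuous. Adding its increments between jumps and at jumps, we get, almost surely,
\begin{align*}
&e^{\theta R_{\tau_n}}v(\tau_n,\xi_{\tau_n})-v(0,x)=\sum_{k\geq1}I_{\{T_k<\infty\}}h(T_k,X_k)\\
&\qquad+\int_0^{\tau_n}e^{\theta R_t}\int_A\bigl[\dot v(t,\xi_t)+\theta(t)c(\xi_t,a)v(t,\xi_t)\bigr]\pi(da|\omega,t)\,dt,
\end{align*}
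where $h$ is now the predictable function
\[
h(t,y):=\sum_{k\geq0}I_{\{T_k<t\leq T_{k+1}\wedge\tau_n\}}\,e^{\theta R_t}\,[v(t,y)-v(t,X_k)].
\]
For $t<\tau_n$ we have $\xi_t\in S_n$. Hence $R_t$ and the integrand of the time integral are bounded by constants, and by \eqref{eq:abs} the right side of \eqref{eq:law} is finite for $|h|$. Take expectations, and apply \eqref{eq:law} and then \eqref{eq:q} to the sum. This gives \eqref{eq:dynkin}.
\end{proof}

\begin{proposition}\label{prop:est}
Under Assumption \ref{A1}, the following hold for all $x\in S$ and $\pi\in\Pi$.
\begin{enumerate}
\item[(a)] Almost surely, $\eta_n>n$ for all large $n$. In particular $T_\infty=\infty$.
\item[(b)] For $\theta\in[0,p]$ and $n\geq1$,
\[
E^\pi_x\bigl[e^{\theta R_{\tau_n}}W(\theta(\tau_n),\xi_{\tau_n})\bigr]\leq W(\theta,x)
\quad\text{and}\quad\tilde J_\alpha(\theta,x,\pi)\leq W(\theta,x).
\]
\item[(c)] On $[0,1]$, the function $\tilde J_\alpha(\cdot,x,\pi)$ is Lipschitz with constant $bV_0(x)/(p-1)$.
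\end{enumerate}
\end{proposition}

\begin{proof}
(a) Apply Lemma \ref{lem:dynkin} with $\theta=0$ and $v(t,z)=e^{-\rho_0t}V_0(z)$. By Assumption \ref{A1}(i) we have $\cD v\leq0$, so $E^\pi_x[e^{-\rho_0\tau_n}V_0(\xi_{\tau_n})]\leq V_0(x)$. On $\{\eta_n\leq n\}$ we have $\tau_n=\eta_n<T_\infty$ almost surely. There $\xi_{\tau_n}\in S\setminus S_n$, and so $e^{-\rho_0\tau_n}V_0(\xi_{\tau_n})\geq e^{\rho_0n}$. Thus $P^\pi_x(\eta_n\leq n)\leq e^{-\rho_0n}V_0(x)$, and the Borel--Cantelli lemma applies.

(b) Apply Lemma \ref{lem:dynkin} with $v(t,z)=W(\theta(t),z)$. Lemma \ref{lem:super} says that $\cD v\leq0$, which gives the first inequality. The second follows by Fatou's lemma, since $W\geq1$ and $\tau_n\to\infty$.

(c) The function $\theta\mapsto E^\pi_x[e^{\theta R_\infty}]$ is nondecreasing and convex. By (b) it maps $[0,p]$ into $[1,bV_0(x)]$. Its slope over any subinterval of $[0,1]$ is therefore nonnegative and at most its slope over $[1,p]$, which is at most $bV_0(x)/(p-1)$.
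\end{proof}

\section{Stochastic representation of solutions of the HJB equation}

The HJB equation of the problem is
\begin{equation}\label{eq:HJB}
\alpha\theta\,\frac{\partial u}{\partial\theta}(\theta,x)=\cH u(\theta,x),
\qquad\text{where}\quad\cH u(\theta,x):=\inf_{a\in A(x)}\cL^au(\theta,x).
\end{equation}

\begin{definition}\label{def:sol}
Let $\cU$ be the set of Borel functions $u$ on $[0,1]\times S$ such that, for some constant $C=C(u)\geq1$,
\begin{equation}\label{eq:class}
1\leq u(\theta,x)\leq\bigl(CV_0(x)\bigr)^{\theta/p}\qquad\text{for all }(\theta,x).
\end{equation}
A \emph{solution} of \eqref{eq:HJB} is a function $u\in\cU$ such that, for every $x$, $u(\cdot,x)$ is locally absolutely continuous on $(0,1]$ and satisfies \eqref{eq:HJB} for almost every $\theta$. A \emph{selector} is a Borel map $f:[0,1]\times S\to A$ with $f(\theta,x)\in A(x)$ for all $(\theta,x)$.
\end{definition}

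Every $u\in\cU$ satisfies $u(0,\cdot)=1$ and $u\leq CV_0$. By \eqref{eq:abs} and Assumption \ref{A1}(iii), $\cH u$ is then bounded on each $[0,1]\times S_n$.

\begin{assumption}\label{A2}
For every $x\in S$:
\begin{enumerate}
\item[(i)] $A(x)$ is compact;
\item[(ii)] $c(x,\cdot)$ and $q(D|x,\cdot)$, for each Borel set $D\subset S$, are continuous on $A(x)$.
\end{enumerate}
\end{assumption}

We use the following selection theorem \cite[Corollary 1]{BP}; see also \cite{HPV}. \emph{Let $Y$ and $A$ be Borel spaces, and let $F\subset Y\times A$ be a Borel set with nonempty compact sections $F_y$. Let $g:F\to\mathbb R$ be Borel, and lower semicontinuous on each section. Then there is a Borel map $f:Y\to A$ such that $f(y)\in F_y$ and $g(y,f(y))=\min_{a\in F_y}g(y,a)$ for all $y$.}

Put
\[
\lambda(x):=M_0V_0(x),\qquad Q(dy|x,a):=q(dy|x,a)+\lambda(x)\delta_x(dy).
\]
By Assumption \ref{A1}(ii), $Q$ is a nonnegative kernel of total mass $\lambda(x)$, and
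\begin{equation}\label{eq:unif}
\lambda(x)u(\theta,x)+\cL^au(\theta,x)=\int_Su(\theta,y)\,Q(dy|x,a)+\theta c(x,a)u(\theta,x).
\end{equation}

\begin{lemma}\label{lem:sel}
Under Assumptions \ref{A1} and \ref{A2}, for every $u\in\cU$ there is a selector $f$ with $\cH u(\theta,x)=\cL^{f(\theta,x)}u(\theta,x)$ for all $(\theta,x)$. In particular $\cH u$ is Borel.
\end{lemma}

\begin{proof}
The function $\cL^au(\theta,x)$ is finite and Borel on $[0,1]\times K$. The integral in \eqref{eq:unif} is the supremum of the $Q$-integrals of the simple functions between $0$ and $u(\theta,\cdot)$, and each of these is continuous in $a$. Hence $\cL^au(\theta,x)$ is lower semicontinuous in $a$, and the selection theorem applies.
\end{proof}

\begin{thm}\label{thm:rep}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $u$ be a solution of \eqref{eq:HJB}. Then $u=\tilde J^*_\alpha$ on $[0,1]\times S$. Moreover, let $f$ be any selector such that, for every $x$,
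\begin{equation}\label{eq:f}
\cL^{f(\theta,x)}u(\theta,x)=\cH u(\theta,x)\qquad\text{for almost every }\theta.
\end{equation}
Then for every $\theta\in(0,1]$ the control $\pi^f$ that takes the action $f(\theta e^{-\alpha t},\xi_{t-})$ at time $t$ is optimal.
\end{thm}

\begin{proof}
At $\theta=0$ both $u$ and $\tilde J^*_\alpha$ equal $1$. Fix $\theta\in(0,1]$, $x\in S$ and $\pi\in\Pi$, and put
\[
Z_n:=e^{\theta R_{\tau_n}}u(\theta(\tau_n),\xi_{\tau_n}).
\]
By \eqref{eq:HJB}, Lemma \ref{lem:dynkin} applies with $v(t,z)=u(\theta(t),z)$ and $\dot v(t,z)=-\cH u(\theta(t),z)$. For this choice,
\[
\cD v(t,z,a)=\cL^au(\theta(t),z)-\cH u(\theta(t),z)\geq0.
\]
If $a=f(\theta(t),z)$, then for each $z$ this expression vanishes for almost every $t$. Almost every path visits only finitely many states before $\tau_n$, so under $\pi^f$ the right side of \eqref{eq:dynkin} is zero. Thus
\begin{equation}\label{eq:sub}
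E^\pi_x[Z_n]\geq u(\theta,x),\qquad\text{with equality if }\pi=\pi^f.
\end{equation}

We now let $n\to\infty$. By Proposition \ref{prop:est}(a), almost surely $\tau_n=n$ and $\xi_n\in S_n$ for all large $n$. For such $n$, \eqref{eq:class} gives
\[
1\leq u(\theta(n),\xi_n)\leq\bigl(Ce^{2\rho_0n}\bigr)^{e^{-\alpha n}},
\]
and the right side tends to $1$. So $Z_n\to e^{\theta R_\infty}$ almost surely.

Next, \eqref{eq:class} gives $u(s,z)^p\leq C\,W(ps,z)$ for all $s\in[0,1]$. Proposition \ref{prop:est}(b), applied at the parameter $p\theta\leq p$, therefore yields
\[
E^\pi_x[Z_n^p]\leq C\,E^\pi_x\bigl[e^{p\theta R_{\tau_n}}W(p\theta e^{-\alpha\tau_n},\xi_{\tau_n})\bigr]\leq C\,W(p\theta,x).
\]
Since $p>1$, the sequence $(Z_n)$ is uniformly integrable. Hence $E^\pi_x[Z_n]\to\tilde J_\alpha(\theta,x,\pi)$, and \eqref{eq:sub} becomes
\[
\tilde J_\alpha(\theta,x,\pi)\geq u(\theta,x)=\tilde J_\alpha(\theta,x,\pi^f).
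\]
A selector satisfying \eqref{eq:f} exists by Lemma \ref{lem:sel}, so both assertions follow.
\end{proof}

\section{The existence of a solution of the HJB equation}

After $\lambda u$ is added to both sides of \eqref{eq:HJB}, the right side is monotone in $u$. We invert the left side and iterate downwards from $W$.

\begin{thm}\label{thm:ex}
Under Assumptions \ref{A1} and \ref{A2}, equation \eqref{eq:HJB} has a solution $\varphi_\alpha$ with $1\leq\varphi_\alpha\leq W$ on $[0,1]\times S$.
\end{thm}

\begin{proof}
A Borel function $u$ on $[0,1]\times S$ with $1\leq u\leq W$ belongs to $\cU$. For such $u$ put $\cG u:=\lambda u+\cH u$ and
\begin{equation}\label{eq:Gamma}
\Gamma u(\theta,x):=\int_0^\infty e^{-\lambda(x)t}\,\cG u(\theta(t),x)\,dt.
\end{equation}
The function $\cG u$ is the infimum over $a\in A(x)$ of the right side of \eqref{eq:unif}. So $\cG$ and $\Gamma$ preserve order, and $\cG u\geq\lambda$, whence $\Gamma u\geq1$. By Lemma \ref{lem:sel} and Tonelli's theorem, $\Gamma u$ is Borel. By Lemma \ref{lem:super}, $\cG W\leq\lambda W+\alpha\theta\,\partial W/\partial\theta$, and therefore
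\[
\Gamma W(\theta,x)\leq-\int_0^\infty\frac{d}{dt}\Bigl[e^{-\lambda(x)t}\,W(\theta(t),x)\Bigr]dt=W(\theta,x).
\]
Consequently the iterates $u_m:=\Gamma^mW$ decrease pointwise to a Borel function $\varphi_\alpha$ with $1\leq\varphi_\alpha\leq W$.

For each fixed $a$, dominated convergence shows that the right side of \eqref{eq:unif} for $u_m$ decreases to the same expression for $\varphi_\alpha$. Since $\inf_m\inf_a=\inf_a\inf_m$, we get $\cG u_m\downarrow\cG\varphi_\alpha$. Dominated convergence in \eqref{eq:Gamma} now gives $\varphi_\alpha=\Gamma\varphi_\alpha$.

Fix $x$ and put $\beta:=\lambda(x)/\alpha>0$. For $\theta>0$, the substitution $s=\theta e^{-\alpha t}$ turns the last identity into
\[
\theta^\beta\varphi_\alpha(\theta,x)=\frac1\alpha\int_0^\theta s^{\beta-1}\,\cG\varphi_\alpha(s,x)\,ds.
\]
Thus $\varphi_\alpha(\cdot,x)$ is locally absolutely continuous on $(0,1]$. Differentiating, we obtain $\lambda\varphi_\alpha+\alpha\theta\,\partial\varphi_\alpha/\partial\theta=\cG\varphi_\alpha$ for almost every $\theta$, which is \eqref{eq:HJB}.
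\end{proof}

\section{The existence of an optimal control}

We now collect the results and put them in the form given in \cite{GP}. For a Borel function $V_1\geq1$ on $S$, let $B^1_{V_0,V_1}([0,1]\times S)$ be the set of Borel functions $u$, absolutely continuous in $\theta$, for which $u/V_0$ and $(\partial u/\partial\theta)/V_1$ are bounded. The derivative is taken to be $0$ where it does not exist.

\begin{thm}\label{thm:main}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item Equation \eqref{eq:HJB} has exactly one solution $\varphi_\alpha$ in the sense of Definition \ref{def:sol}. For all $\theta,\theta'\in[0,1]$ and $x\in S$,
\begin{gather}
1\leq\varphi_\alpha(\theta,x)=\inf_{\pi\in\Pi}E^\pi_x\bigl[e^{\theta R_\infty}\bigr]\leq W(\theta,x),\label{eq:rep}\\
|\varphi_\alpha(\theta,x)-\varphi_\alpha(\theta',x)|\leq\frac{b}{p-1}\,V_0(x)\,|\theta-\theta'|.\label{eq:lip}
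\end{gather}
Suppose in addition that, for a Borel function $V_1\geq1$ and a constant $M_1$,
\begin{equation}\label{eq:extra}
\rho_0\rho_1<\alpha^2\qquad\text{and}\qquad V_0^2\leq M_1V_1.
\end{equation}
Then $\varphi_\alpha$ is the unique $u\in B^1_{V_0,V_1}([0,1]\times S)$ that satisfies \eqref{eq:HJB}, for every $x$ and almost every $\theta$, together with the bounds
\begin{equation}\label{eq:GPbound}
1\leq u(\theta,x)\leq\overline W(\theta,x):=\frac{\alpha^2e^{\theta L_0/\alpha}}{\alpha^2-\rho_0\rho_1\theta}\,V_0(x)^{\rho_1\theta/\alpha}.
\end{equation}
\item There is a selector $f^*$ such that, for every $x$ and almost every $\theta\in[0,1]$,
\begin{equation}\label{eq:fstar}
\begin{split}
\alpha\theta\,\frac{\partial\varphi_\alpha}{\partial\theta}(\theta,x)
={}&\int_S\varphi_\alpha(\theta,y)\,q(dy|x,f^*(\theta,x))\\
&+\theta c(x,f^*(\theta,x))\,\varphi_\alpha(\theta,x).
\end{split}
\end{equation}
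\item For every such $f^*$ and every $\theta\in(0,1]$, the deterministic Markov control $(t,x)\mapsto f^*(\theta e^{-\alpha t},x)$ is optimal in $\Pi$ for the criterion \eqref{eq:crit}.
\end{enumerate}
\end{thm}

\begin{proof}
Existence, uniqueness and \eqref{eq:rep} are Theorems \ref{thm:ex} and \ref{thm:rep}. A finite infimum of functions with a common Lipschitz constant has the same Lipschitz constant, however many functions there are. So \eqref{eq:lip} follows from Proposition \ref{prop:est}(c).

Assume \eqref{eq:extra}. Since $W\leq bV_0$ and $V_0\leq M_1V_1$, the bounds \eqref{eq:rep} and \eqref{eq:lip} show that $\varphi_\alpha\in B^1_{V_0,V_1}([0,1]\times S)$. Put $\kappa:=\rho_0\rho_1/\alpha^2<1$. For $\theta\in[0,1]$ we have $(1-\kappa)^\theta\leq1-\kappa\theta\leq e^{-\kappa\theta}$. Taking reciprocals and multiplying by $e^{\theta L_0/\alpha}V_0^{\theta/p}$ gives
\[
W\leq\overline W\leq(CV_0)^{\theta/p},\qquad C:=e^{L_0/\rho_1}(1-\kappa)^{-p}.
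\]
By the first inequality, $\varphi_\alpha$ satisfies \eqref{eq:GPbound}. By the second, any $u$ with the stated properties is a solution in the sense of Definition \ref{def:sol}, and so equals $\varphi_\alpha$. This proves (1).

In view of \eqref{eq:HJB}, condition \eqref{eq:fstar} is the same as \eqref{eq:f} for $u=\varphi_\alpha$. Hence (2) follows from Lemma \ref{lem:sel}, and (3) from Theorem \ref{thm:rep}.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 5.1]{GP}. The hypotheses there are Assumptions \ref{A1} and \ref{A2}, condition \eqref{eq:extra}, and two conditions that we have not used. One is the drift inequality $\int_SV_1^2(y)\,q(dy|x,a)\leq\rho_2V_1^2(x)+b_1$ with $0<\rho_2<\alpha$. The other is the continuity of $\int_SV_0(y)\,q(dy|x,a)$ in $a$. Condition \eqref{eq:extra} served only to express the result in terms of $\overline W$ and $V_1$.
\end{remark}

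\begin{remark}\label{rem:ac}
The definition of $B^1_{V_0,V_1}$ in \cite{GP} mentions only differentiability almost everywhere. Absolute continuity is implicit there, because the proof applies \cite[Theorem 3.1]{GLZ}, which assumes it. It cannot be omitted. Let $S$ and $A$ be single points, and take $q=0$, $c=0$, $V_0=V_1=1$, $\alpha=L_0=\rho_0=1$ and $\rho_1=1/2$. All hypotheses of \cite{GP} hold. If $\chi$ is the Cantor function, then both $1$ and $1+\frac12\chi((2\theta-1)^+)$ have derivative zero almost everywhere. Both therefore satisfy \eqref{eq:HJB} almost everywhere, and both satisfy \eqref{eq:GPbound} because $e^{1/2}>3/2$.
\end{remark}

\section{Application and example}

Assumption \ref{A1} puts no upper bound on $\rho_0$. This leaves more freedom in the choice of $V_0$, as the example of \cite[Section 6]{GP} shows.

\begin{example}[The Gaussian model]\label{ex:gauss}
Let $S=\mathbb R$ and $\sigma>0$, and let $N(x,\sigma^2)$ be the normal law with mean $x$ and variance $\sigma^2$. The transition rates are
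\[
q(dy|x,a)=r(x,a)\bigl[N(x,\sigma^2)(dy)-\delta_x(dy)\bigr].
\]
For some constants $M,\gamma>0$ we assume the following.
\begin{enumerate}
\item[(I)] $r$ is Borel on $K$ and continuous in $a$, and $0\leq r(x,a)\leq M(1+x^2)$.
\item[(II)] $c$ is Borel on $K$ and continuous in $a$, and $0\leq c(x,a)\leq\gamma\log(1+x^2)$.
\item[(III)] Every $A(x)$ is compact.
\end{enumerate}
\end{example}

In \cite{GP} this model is treated under the further restrictions
\[
M<\frac{\alpha}{3780(\sigma^8+\sigma^6+\sigma^4+\sigma^2)},\qquad
\gamma<\min\Bigl\{\alpha,\frac{\alpha^2}{M\sigma^2}\Bigr\}.
\]

\begin{proposition}
Under (I)--(III), for arbitrary $\alpha,\sigma,M,\gamma>0$, Example \ref{ex:gauss} satisfies Assumptions \ref{A1} and \ref{A2} with $V_0(x)=(1+x^2)^k$, for any integer $k>\gamma/\alpha$. Hence its HJB equation has a unique solution in the sense of Definition \ref{def:sol}, and for each $\theta\in(0,1]$ there is an optimal deterministic Markov control.
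\end{proposition}

\begin{proof}
Assumption \ref{A2} is immediate. Parts (ii) and (iii) of Assumption \ref{A1} hold with $M_0=M$, $L_0=0$ and $\rho_1=\gamma/k<\alpha$. Let $\zeta$ be a standard normal variable. Since $E\zeta=0$, Taylor's formula gives
\[
E\,V_0(x+\sigma\zeta)-V_0(x)=\sum_{j=2}^{2k}\frac{\sigma^jE[\zeta^j]}{j!}\,V_0^{(j)}(x).
\]
This is a polynomial of degree at most $2k-2$, so it is at most $B(1+x^2)^{k-1}$ for some constant $B>0$. By (I), part (i) holds with $\rho_0=MB$. Theorem \ref{thm:main} now applies.
\end{proof}

\end{document}
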